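# A Dichotomy for LGG in Classes Closed under Topological Minors and Disjoint Unions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which sets of function-free clauses have a least general generalization (LGG) operator that stays inside the set. Let $\mathcal G$ be a graph class closed under topological minors and disjoint unions, and let the language have a predicate of arity at least two. We show that the clauses with Gaifman graph in $\mathcal G$ have such an operator if and only if $\mathcal G$ has bounded treedepth or contains all graphs. In particular, there is no such operator for clauses of treewidth at most $k$, for any $k\ge1$.

## 1 Introduction

This paper is about *least general generalization* (LGG) [14] inside a prescribed set of clauses $\mathcal X$. When $\theta$-subsumption is tractable for $\mathcal X$, one would like any two clauses of $\mathcal X$ to have a common generalization that belongs to $\mathcal X$ and is least general there. Kuželka and Ramon [10] proved that this fails for clauses of treewidth 1, using loops and unary predicates. They left open the case of treewidth at most $k$ for $k>1$.

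We settle that case and classify a much larger family of sets. Suppose that the language has a predicate of arity at least two. Let $\mathcal G$ be a class of graphs closed under topological minors and disjoint unions. Our main result, Theorem 5, says that the clauses with Gaifman graph in $\mathcal G$ have an LGG operator exactly when $\mathcal G$ has bounded treedepth or is the class of all graphs. Thus there is no operator for treewidth or pathwidth at most $k\ge1$, for maximum degree at most $d\ge2$, or for planar clauses. The counterexamples use one predicate, no constants and no loops.

For treewidth, the failure is almost as large as it can be. Two oriented trees with $n$ edges may force treewidth $\Omega(n/\log n)$, whereas their ordinary LGG has treewidth $O(n)$.

## 2 Preliminaries

We collect here the notions from graph theory and logic that we need. We write $[n]=\{1,\dots,n\}$.

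**Graphs.** A *graph* is finite, simple and undirected. A graph $H$ is a *topological minor* of $G$ if a subdivision of $H$ is a subgraph of $G$. Graph classes are nonempty and closed under isomorphism. The graph with no vertices is a subgraph of every graph. A graph is *subcubic* if its degrees are at most 3. The *degeneracy* of a graph is the largest minimum degree of its subgraphs.

**Treewidth, pathwidth, treedepth.** We use the standard notions of tree-decomposition and treewidth [7]. Degeneracy is at most treewidth. *Pathwidth* is defined like treewidth, with the decomposition tree required to be a path. In such a decomposition, a connected subgraph that meets two bags meets every bag between them.

The *treedepth* of the graph with no vertices is 0. For a connected graph $G$ it is $1+\min_v \mathrm{td}(G-v)$, and in general it is the maximum over the components. A class that is closed under subgraphs and has unbounded treedepth contains all paths [12].

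**Clauses and $\theta$-subsumption.** We fix a language, that is, a finite or infinite set of predicates and constants. *Throughout, it contains a predicate $p$ of arity at least two.* A clause is a finite set of literals whose terms are variables or constants. We write $A\preceq_\theta B$ if $A\theta\subseteq B$ for some substitution $\theta$. Two clauses are $\theta$-equivalent if this holds in both directions.

The *Gaifman graph* $\Gamma(A)$ has the variables of $A$ as vertices, two being adjacent if they occur in a common literal. Graph terminology applied to a clause refers to this graph. For a graph class $\mathcal G$, put
$$\mathcal X(\mathcal G)=\{A:\Gamma(A)\in\mathcal G\}.$$

**Digraphs.** We abbreviate $p(x,y,\dots,y)$ by $e(x,y)$. A digraph without isolated vertices is identified with the clause that has a variable for each vertex and a literal $e(x,y)$ for each edge $x\to y$. On digraphs, $\theta$-subsumption is the existence of a homomorphism, written $A\to B$. The *image* of a homomorphism consists of the images of the vertices and of the edges. An *oriented tree* or *oriented path* is obtained from a tree or path by directing each edge in one of the two ways.

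**Levels.** A connected digraph is *balanced* if its vertices have integer *levels*, with minimum 0, such that every edge goes up by exactly one level. The largest level is its *height*. Oriented trees are balanced. A homomorphism between connected balanced digraphs shifts all levels by the same amount. Hence it *preserves levels if the two heights are equal*.

**Paths encoding sets.** We use a construction of Bulín, Delić, Jackson and Niven [5]. Let $M$ be a finite ordered set and let $I\subseteq M$. The oriented path $Q_I$ consists of a forward edge, then one segment for each $i\in M$, and then another forward edge. The segment is a forward edge if $i\in I$, and the zigzag $\bullet\to\bullet\leftarrow\bullet\to\bullet$ otherwise.

The height of $Q_I$ is $|M|+2$. Its first vertex, the *bottom*, is the only vertex of level 0. Its last vertex, the *top*, is the only vertex of level $|M|+2$.

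**Lemma 1 ([5, Observation 3.1]).** *For $I,J\subseteq M$, we have $Q_I\to Q_J$ if and only if $I\subseteq J$.*

## 3 Bounded LGG and LGG Operators

The next two definitions come from [11] and [10], respectively.

**Definition 1 (Bounded LGG).** *A clause $D$ is a bounded LGG of $A_1,\dots,A_n$ w.r.t. a set $\mathcal X$, written $D\in\mathsf{LGG}_{\mathcal X}(A_1,\dots,A_n)$, if $D$ $\theta$-subsumes every $A_i$, and every $C\in\mathcal X$ that $\theta$-subsumes every $A_i$ satisfies $C\preceq_\theta D$.*

**Definition 2 (LGG in a set).** *An LGG of $A_1,\dots,A_n\in\mathcal X$ in $\mathcal X$ is a bounded LGG w.r.t. $\mathcal X$ that belongs to $\mathcal X$. The set $\mathcal X$ has an LGG operator if any two of its clauses have an LGG in $\mathcal X$.*

By iteration, an LGG operator gives an LGG in $\mathcal X$ of every finite nonempty subset of $\mathcal X$. The set of all clauses has an LGG operator [14].

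*Remark 1.* Let $\mathcal Y\subseteq\mathcal X$ be a set of digraphs, let $A_1,\dots,A_n\in\mathcal Y$, and let $C\in\mathsf{LGG}_{\mathcal X}(A_1,\dots,A_n)$. Then $C$ has no constants. Its literals of the form $e(x,y)$ form a digraph $D$, and every digraph that $\theta$-subsumes $C$ maps into $D$. So $D\in\mathsf{LGG}_{\mathcal Y}(A_1,\dots,A_n)$, and $\Gamma(D)$ is a subgraph of $\Gamma(C)$. We may therefore prove lower bounds for digraphs only. In our applications the $A_i$ are oriented trees and $\mathcal Y$ contains the single edge, so $D$ has no loops and at least two vertices.

The closest earlier result is the treewidth-1 theorem of [10]. From its proof we take the idea of testing a fixed candidate against ever larger trees. As observed there, the results of Horváth and Turán [8] give an LGG operator for forests of rooted directed trees. The existence of least general tree-shaped generalizations has also been studied for description logics [9] and for query fitting [6].

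Barceló, Libkin and Romero [2] and Barceló, Romero and Zeume [3] consider *overapproximations*, which are least general generalizations of bounded width of a single arbitrary query. These need not exist. If constants are available, such examples yield failures of LGG, because a constant-free clause is an LGG of two of its ground instances. Our counterexamples are constant-free and are themselves paths or trees.

## 4 No LGGs in Sparse Sets Containing All Trees

We begin with the question left open in [10]. Let $\mathcal T$ be the set of oriented trees.

Fix $t\ge2$. Choose distinct sets $I_1,\dots,I_t$ of equal size in a set $M$ with $|M|=O(\log t)$, and put $h=|M|+2$. We define two oriented trees of height $2h+1$, each with $O(t\log t)$ edges.

- $A_t$ has edges $a_i\to a$ for $i\in[t]$, a copy of $Q_{I_i}$ with top $a_i$ for each $i$, and a copy of $Q_M$ with bottom $a$.
- $B_t$ has edges $b\to b_j$ for $j\in[t]$, a copy of $Q_{I_j}$ with bottom $b_j$ for each $j$, and a copy of $Q_M$ with top $b$.

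Let $H$ be a connected bipartite graph with nonempty sides $U,V$, and let $c:V(H)\to[t]$ be any colouring. The digraph $H^c$ is obtained as follows. Direct the edges of $H$ from $U$ to $V$. Attach to each $u\in U$ a new copy of $Q_{I_{c(u)}}$ with top $u$. Attach to each $v\in V$ a new copy of $Q_{I_{c(v)}}$ with bottom $v$. The result is balanced of height $2h+1$.

**Lemma 2.** *Every $H^c$ maps to $A_t$ and to $B_t$. If a digraph $D$ maps to $A_t$ and to $B_t$, then there are pairwise disjoint sets $U_1,\dots,U_t,V_1,\dots,V_t\subseteq V(D)$ such that, for all $H$ and $c$, every homomorphism $H^c\to D$ sends each $u\in U$ into $U_{c(u)}$ and each $v\in V$ into $V_{c(v)}$.*

*Proof.* Send each $u\in U$ to $a_{c(u)}$ and each $v\in V$ to $a$. By Lemma 1 this extends to a homomorphism $H^c\to A_t$. The case of $B_t$ is symmetric.

Fix homomorphisms $g:D\to A_t$ and $g':D\to B_t$, and put
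$$U_i=g^{-1}(a_i)\cap g'^{-1}(b),\qquad V_j=g^{-1}(a)\cap g'^{-1}(b_j).$$
These sets are pairwise disjoint. Let $f:H^c\to D$ be a homomorphism and let $u\in U$. Both $gf$ and $g'f$ preserve levels. The only vertex of level $h$ in $B_t$ is $b$, so $g'f(u)=b$.

The levels at most $h$ of $A_t$ induce the disjoint union of the paths $Q_{I_i}$. Thus $gf$ maps the path attached to $u$ into one $Q_{I_i}$, and $gf(u)=a_i$. Lemma 1 gives $I_{c(u)}\subseteq I_i$, so $i=c(u)$. The argument for $v\in V$ is symmetric. □

**Theorem 1.** *For $t\ge2$, every clause in $\mathsf{LGG}_{\mathcal T}(A_t,B_t)$ has degeneracy, and hence treewidth, at least $t$.*

*Proof.* By Remark 1 we may assume that the clause is a digraph $D$. Put $n=|V(D)|$. Let $H$ be the rooted tree of depth $n$ in which every vertex of smaller depth has $t$ children, coloured $1,\dots,t$. Colour the root arbitrarily. The oriented tree $H^c$ maps to $A_t$ and $B_t$, so there is a homomorphism $f:H^c\to D$.

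Let $S_r$ be the image of the vertices of $H$ of depth at most $r$. The sets $S_0\subseteq\dots\subseteq S_n$ are nonempty subsets of an $n$-element set. So $S_r=S_{r+1}$ for some $r<n$. By Lemma 2, the $t$ children of any vertex have distinct images. Hence every vertex of $S_r$ has at least $t$ neighbours in $S_r$. □

**Corollary 1.** *A set of clauses that contains all oriented trees and has bounded degeneracy has no LGG operator. In particular, for every $k\ge1$, the clauses of treewidth at most $k$ have no LGG operator.*

The corollary applies to oriented forests, so the loops in the counterexample of [10] are unnecessary.

The treewidth bound in Theorem 1 is optimal up to a logarithmic factor. Indeed, the ordinary LGG of oriented trees $A,B$ is their direct product. Multiplying each bag of a width-1 decomposition of $A$ by $V(B)$ shows that this product has treewidth less than $2|V(B)|$.

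For sets defined by a class closed under subgraphs, we can say exactly which graphs are forced. The next proof combines the idea of sparse incomparability [13] with a two-stage random choice of the kind used by Alon for list colouring [1].

**Theorem 2.** *Let $\mathcal G$ be closed under subgraphs and contain all trees. If $\mathcal X(\mathcal G)$ has an LGG operator, then $\mathcal G$ contains all bipartite graphs.*

*Proof.* By Theorem 1, $\mathcal G$ contains graphs of arbitrarily large minimum degree. A maximum cut keeps at least half of the edges at each vertex, so we may take these graphs to be bipartite.

Fix $t\ge2$, and let $\mathcal Y$ be the set of digraphs in $\mathcal X(\mathcal G)$. By Remark 1 there is $D\in\mathcal Y\cap\mathsf{LGG}_{\mathcal Y}(A_t,B_t)$. It suffices to show that $D$ contains $K_{t,t}$. Suppose that it does not. With the sets of Lemma 2, we then have:

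$(*)$ For every $(x_1,\dots,x_t)\in U_1\times\dots\times U_t$ there is $j\in[t]$ such that no vertex of $V_j$ is adjacent to all of $x_1,\dots,x_t$.

Let $C=K_{t,t}^c$, where the sides $u_1,\dots,u_t$ and $v_1,\dots,v_t$ are coloured by their indices. We will construct $F\in\mathcal Y$ with $F\to C$ and $F\not\to D$. Since $C$ maps to $A_t$ and $B_t$, this is a contradiction.

*First random choice.* Identify $v_1,\dots,v_t$ in $C$ into a single vertex $r$, merging parallel edges. The result is an oriented tree $R$. Let $R_0,R_1$ be its bipartition, with $r\in R_1$, and put $\kappa=t\ln|V(D)|>1$.

Choose probability distributions on $R_0$ and $R_1$ that are positive on every vertex, such that $r$ has probability $1/2$ and $\{u_1,\dots,u_t\}$ has total probability $1/(8\kappa)$. Let $q$ be the smallest probability of a vertex. Choose $d$ with $|V(R)|(1-q)^d\le1/2$.

Take a bipartite $G\in\mathcal G$ with minimum degree at least $d|V(R)|$, and name its sides $G_0,G_1$ so that $|G_1|\ge|G_0|$. Independently give each $z\in G_i$ a random role $\rho(z)\in R_i$. Call $z\in G_1$ *good* if $G$ contains a copy of the underlying tree of $R$ in which $z$ represents $r$ and every vertex represents its own role.

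Each $z\in G_1$ is good with probability at least $1/4$. To see this, first reveal $\rho(z)$, which equals $r$ with probability $1/2$. Then embed the other vertices of $R$, parents before children. For each, reveal the roles of $d$ previously unexamined neighbours of the image of its parent, and look for the required role. The degree bound provides enough such neighbours. Each step fails with probability at most $(1-q)^d$, so all steps succeed with probability at least $1/2$.

Let $Z$ be the set of good vertices and let $S=\rho^{-1}(\{u_1,\dots,u_t\})$. The expectation of $|Z|-\kappa|S|$ is at least $|G_1|/4-|G_0|/8>0$. Fix $\rho$ with $|Z|>\kappa|S|$. For each $z\in Z$, fix a witnessing copy of $R$, oriented as $R$ is. Let $s_{z,i}\in S$ be its vertex of role $u_i$.

*Second random choice.* Choose $j(z)\in[t]$ uniformly and independently for $z\in Z$. In the copy of $R$ at $z$ there are $t$ paths with bottom $z$. Keep only the one that was attached to $v_{j(z)}$ in $C$, and call the resulting tree $T_z$. Let $F$ be the union of the trees $T_z$.

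The graph $\Gamma(F)$ is a subgraph of $G$, so $F\in\mathcal Y$. Sending each $z\in Z$ to $v_{j(z)}$ and every other vertex to its role is a homomorphism $F\to C$.

Each $T_z$ has the form $H^c$ for a star $H$ with centre $z$ and leaves $s_{z,1},\dots,s_{z,t}$. By Lemma 2, a homomorphism $F\to D$ sends each $s_{z,i}$ into $U_i$. It also sends $z$ to a vertex of $V_{j(z)}$ adjacent to the images of all these leaves.

Fix a map $\varphi:S\to V(D)$. By $(*)$ and independence, the probability that some homomorphism $F\to D$ agrees with $\varphi$ on all the vertices $s_{z,i}$ is at most
$$(1-1/t)^{|Z|}\le \exp(-|Z|/t)<|V(D)|^{-|S|}.$$
There are $|V(D)|^{|S|}$ maps $\varphi$. Hence $F\not\to D$ for some choice of the numbers $j(z)$. □

## 5 No LGGs in Proper Topologically Closed Classes Containing All Paths

Section 4 does not cover classes such as bounded pathwidth or bounded degree, which omit some trees. We now show, for classes closed under topological minors, that an LGG operator leads from paths to subcubic trees and from subcubic trees to all trees. Let $\mathcal P$ be the set of oriented paths and $\mathcal T_3$ the set of subcubic oriented trees.

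**Lemma 3.** *For every $k\ge0$ there is a finite family of oriented paths such that every digraph that is their bounded LGG w.r.t. $\mathcal P$ has pathwidth greater than $k$.*

*Proof.* Let $K$ be the complete bipartite graph with sides $U,V$ of size $3^k$, and put $M=U\cup V$. For each $w\in M$ we define an oriented path $P_w$ made of two arms.

- For $w\in U$, the first arm is $Q_{V\cup\{w\}}$, the second is $Q_{M\setminus\{w\}}$, and their tops are identified.
- For $w\in V$, the first arm is $Q_{U\cup\{w\}}$, the second is $Q_{M\setminus\{w\}}$, and their bottoms are identified.

Let the digraph $D$ be a bounded LGG of these paths w.r.t. $\mathcal P$, and fix homomorphisms $g_w:D\to P_w$.

All walks below have at least one edge. Given a walk $W$ in $K$, form an oriented path $W^*$ as follows. Take a separate vertex for each position of the walk. For each step between $u\in U$ and $v\in V$, join the two positions by a copy of $Q_{\{u,v\}}$, with bottom at the position of $u$ and top at the position of $v$.

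By Lemma 1, $Q_{\{u,v\}}$ maps to exactly one arm of $P_w$. This is the first arm if and only if $w\in\{u,v\}$. The maps of consecutive copies agree on their common vertex: either both send it to the identified vertex, or both use the same arm. Hence $W^*\to P_w$ for every $w$, and so $W^*\to D$.

*Claim 1. If $W$ and $W'$ have no vertex in common, then any homomorphisms $W^*\to D$ and $W'^*\to D$ have disjoint images.*

For $x\in V(D)$, let $\sigma(x)$ be the set of $w$ such that $g_w(x)$ lies on the first arm of $P_w$ and is not the identified vertex. Let $f:W^*\to D$ be a homomorphism, and let $y$ lie in one of the copies $Q_{\{u,v\}}$ forming $W^*$.

The map $g_wf$ preserves levels, so only one end of this copy can go to the identified vertex. The copy therefore maps into a single arm, and $\sigma(f(y))\subseteq\{u,v\}$. Moreover, $\sigma(f(y))$ contains $u$ unless $y$ is the top of the copy, and contains $v$ unless $y$ is its bottom. So $\sigma(f(y))$ is a nonempty set of vertices of $W$. This proves Claim 1.

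A *block of order $j$* is a complete bipartite subgraph of $K$ with $3^j$ vertices on each side.

*Claim 2. Every block of order $j\le k$ contains a walk $W$ such that the image of every homomorphism $W^*\to D$ has pathwidth greater than $j$.*

For $j=0$, take one edge. For $j>0$, take three disjoint sub-blocks of order $j-1$, and in them walks $W_1,W_2,W_3$ given by induction. Extending a walk preserves its property, so we may assume that each begins in $U$ and ends in $V$.

Put $n=|V(D)|+1$ and define $W_{i+3}=W_i$. Let $W$ traverse $W_1,\dots,W_n$ in order, with one edge joining each to the next. Suppose that the image of some $f:W^*\to D$ has a path-decomposition $X_1,X_2,\dots$ of width at most $j$.

Let $Y_i$ be the image of the $i$-th piece $W_i^*$. It has pathwidth at least $j$, so some bag $X_{\beta_i}$ contains $j+1$ of its vertices. This bag is then contained in $Y_i$. By Claim 1, any three consecutive $Y_i$ are pairwise disjoint, so any three consecutive $\beta_i$ are distinct.

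Consider the subwalk consisting of $W_i$, $W_{i+1}$ and the edge joining them. The corresponding part of $W^*$ has a connected image, which meets every bag between $X_{\beta_i}$ and $X_{\beta_{i+1}}$. By Claim 1 this image avoids $Y_{i-1}$ and $Y_{i+2}$, whenever these are defined. So neither $\beta_{i-1}$ nor $\beta_{i+2}$ lies between $\beta_i$ and $\beta_{i+1}$.

It follows that $\beta_i$ lies between $\beta_{i-1}$ and $\beta_{i+1}$ for $1<i<n$. Thus $\beta_1,\dots,\beta_n$ is strictly monotone. For $i<i'$, a vertex common to $X_{\beta_i}$ and $X_{\beta_{i'}}$ would belong to $X_{\beta_{i+1}}$, which is disjoint from $X_{\beta_i}$. So we have $n>|V(D)|$ disjoint nonempty bags, a contradiction. This proves Claim 2.

Taking $j=k$ proves the lemma. □

**Lemma 4.** *For every tree $T$ there is a finite family of subcubic oriented trees such that every digraph that is their bounded LGG w.r.t. $\mathcal T_3$ contains a subdivision of $T$.*

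*Proof.* Choose $t\ge1$ at least the maximum degree of $T$. Let $T_j$ be the ball of radius $j$ in the infinite $(t+1)$-regular tree, rooted at its centre. Choose $s\ge1$ such that $T$ is a subgraph of $T_s$. Let $T_j^-$ be $T_j$ with one child of the root and all its descendants deleted, and put $T_0^-=T_0$. Thus $T_j$ consists of a root joined to the roots of $t+1$ copies of $T_{j-1}^-$. We will use the following fact.

$(**)$ If a connected graph contains a subdivision of $T_j$, then for each of its vertices $y$ it contains a subdivision of $T_j^-$ together with a path from $y$ to the root that meets this subdivision only in the root.

To see this, follow a shortest path from $y$ to the subdivision of $T_j$, and continue inside the subdivision to the root. Discard the subtree through which the root was entered, or an arbitrary one if none was used.

*The trees to be generalized.* Put $N=2(t+1)^2$, $M=[N]$ and $\ell=N+3$. For $j\in[s]$ and $c\in[N]$, define $A_{j,c}$ as follows. It has a vertex $w$ of level $j\ell$, a directed path from $w$ up to level $s\ell$, and two arms below $w$. The first arm is a directed path with $(j-1)\ell$ edges followed by $Q_{\{c\}}$. The second arm is the same, with $Q_{M\setminus\{c\}}$ in place of $Q_{\{c\}}$. The top of each arm has an edge to $w$.

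Each $A_{j,c}$ is a subcubic oriented tree of height $s\ell$. Let the digraph $D$ be a bounded LGG of all of them w.r.t. $\mathcal T_3$, and put $n=|V(D)|$.

*A common generalization.* Fix a word $c_1\dots c_m$ over $[N]$ that contains every word of length $n$ as a contiguous subword. Let $F_0$ be a single vertex, its root. For $j\ge1$, the tree $F_j$ has a *spine*
$$v_0\leftarrow u_1\to v_1\leftarrow u_2\to\cdots\leftarrow u_m\to v_m$$
and root $v_0$. For each $i$ it has a copy of $Q_{\{c_i\}}$ whose top is $u_i$ and whose bottom is the root of a new copy of $F_{j-1}$. These two copies together form a *branch* of rank $j$ and colour $c_i$.

The tree $F_s$ is subcubic and has height $s\ell$. Its levels below $j\ell$ induce the disjoint union of its branches of rank $j$.

We have $F_s\to A_{j,c}$. Map the vertices of level at least $j\ell$, by level, to the directed path starting at $w$. Using Lemma 1, map the branches of rank $j$ and colour $c$ to the first arm, and the other branches of rank $j$ to the second. Consequently there is a homomorphism $f:F_s\to D$.

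Conversely, every homomorphism $F_s\to A_{j,c}$ preserves levels. It therefore sends each branch of rank $j$ into a single arm. By Lemma 1, this is the first arm exactly when the branch has colour $c$. Composing $f$ with homomorphisms $D\to A_{j,c}$, we obtain:

(i) Vertices of different levels have different images under $f$.

(ii) Branches of the same rank and different colours have disjoint images under $f$.

We prove by induction on $j$ that the image of every copy of $F_j$ used in building $F_s$ contains a subdivision of $T_j$. This is trivial for $j=0$. Let $j\ge1$, and let $Z$ be the image of the spine of the copy, viewed as an undirected graph. Give $f(u_i)$ the colour $c_i$. This is well defined by (ii).

*Claim. There are a vertex $x$ and $t+1$ paths in $Z$ from $x$, pairwise sharing only $x$, whose other ends $y_0,\dots,y_t\ne x$ have distinct colours.*

Suppose not. For $x\in V(Z)$, form an auxiliary digraph by taking both orientations of each edge of $Z$, adding a node for each colour, and adding an edge from each coloured vertex other than $x$ to its colour. By Menger's theorem there is a set $S_x$ of at most $t$ vertices and colours, with $x\notin S_x$, that meets every path from $x$ to a colour. Number the elements of each $S_x$ by distinct numbers from $[t]$.

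Let $z_0,\dots,z_{2n}$ be the image of a segment $v_i,u_{i+1},\dots,v_{i+n}$ of the spine. We encode this walk while maintaining an *anchor* $x$, initially $z_0$. The part of the walk read since $x$ became the anchor will always avoid $S_x$. On reading the next vertex $z$, we do the following.

1. If $z\in S_x$, record its number and make $z$ the anchor.
2. Otherwise, if $z$ is coloured and $z\ne x$, its colour must belong to $S_x$. Record the number of that colour.
3. Otherwise, record 0.

The vertex $z_0$ and the $2n$ records determine all the anchors. They also determine the colours of $z_1,z_3,\dots,z_{2n-1}$, because a coloured vertex that falls under case 3 is the current anchor. Every word of length $n$ occurs as such a sequence of colours. Therefore
$$N^n\le n(t+1)^{2n},$$
that is, $2^n\le n$. This contradiction proves the claim.

For each $y_i$, choose a branch attached to the spine whose top is mapped to $y_i$. The images of these $t+1$ branches are connected. They are pairwise disjoint by (ii), and by (i) each meets $Z$ only in its own $y_i$.

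By induction and $(**)$, each of these images contains a subdivision of $T_{j-1}^-$ with a path from $y_i$ that meets it only in its root. Together with the paths from the claim, they form a subdivision of $T_j$ rooted at $x$. The case $j=s$ proves the lemma. □

**Theorem 3.** *Let $\mathcal G$ be closed under topological minors and contain all paths. If $\mathcal X(\mathcal G)$ has an LGG operator, then $\mathcal G$ contains all graphs.*

*Proof.* By Lemma 3 and Remark 1, $\mathcal G$ has unbounded pathwidth. For every tree $T$, each graph of pathwidth at least $|V(T)|-1$ has $T$ as a minor [4]. A subcubic minor is also a topological minor [7]. Hence $\mathcal G$ contains all subcubic trees.

By Lemma 4 and Remark 1, $\mathcal G$ contains all trees. By Theorem 2, it contains all bipartite graphs. Every graph becomes bipartite when each edge is subdivided once, so $\mathcal G$ contains every graph. □

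## 6 LGGs in Sets of Bounded-Treedepth Clauses and the Dichotomy

The positive side rests on a known fact: bounded treedepth allows only finitely many homomorphism-equivalence classes. See Nešetřil and Ossona de Mendez [12], and Rossman [15], whose $n$-cores come from the same union construction as below. We include the short argument for clauses.

**Theorem 4.** *If $\mathcal G$ has bounded treedepth and is closed under subgraphs and disjoint unions, then $\mathcal X(\mathcal G)$ has an LGG operator.*

*Proof.* We first show, by induction on $d$, that over any finite set of predicates and constants the clauses of treedepth at most $d$ form finitely many $\theta$-equivalence classes. For $d=0$ the clauses are ground, so there are finitely many.

Let $d>0$. A clause is the union of its ground literals and of variable-disjoint subclauses with connected Gaifman graphs. Its class is determined by the ground literals and the set of classes of these subclauses. So it suffices to consider connected clauses.

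Fix one new constant. In a connected clause of treedepth at most $d$, replacing a suitable variable by this constant gives a clause of treedepth at most $d-1$. If two clauses obtained in this way are equivalent, then so are the originals, as one sees by turning the constant back into the respective variables. The induction hypothesis now gives the assertion.

Let $A,B\in\mathcal X(\mathcal G)$. Their common generalizations use only predicates and constants of $A$. So those in $\mathcal X(\mathcal G)$ form finitely many classes. Choose a representative in $\mathcal X(\mathcal G)$ of each class, rename the variables apart, and take the union $D$. Then $D$ belongs to $\mathcal X(\mathcal G)$ and $\theta$-subsumes $A$ and $B$. Every common generalization in $\mathcal X(\mathcal G)$ $\theta$-subsumes $D$. □

We can now prove the main result. Recall that the language has a predicate of arity at least two.

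**Theorem 5.** *Let $\mathcal G$ be closed under topological minors.*

1. *Suppose that $\mathcal G$ is closed under disjoint unions. Then $\mathcal X(\mathcal G)$ has an LGG operator if and only if $\mathcal G$ has bounded treedepth or is the class of all graphs.*
2. *Suppose that $\mathcal G$ is not closed under disjoint unions, and that the language has infinitely many constants and infinitely many unary predicates. Then $\mathcal X(\mathcal G)$ has no LGG operator.*

*Proof.* In part 1, sufficiency follows from Theorem 4 and from the existence of the ordinary LGG [14]. For necessity, if $\mathcal G$ has unbounded treedepth then it contains all paths, and Theorem 3 applies.

For part 2, suppose that there is an LGG operator, and let $G_1,G_2\in\mathcal G$ be vertex-disjoint. Let $C_i$ consist of an $e$-literal for each edge of $G_i$ and a literal $q_x(x)$ for each vertex $x$, where all the unary predicates $q_x$ are distinct. Put $C=C_1\cup C_2$.

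Let $A,B$ be ground instances of $C$ under injective substitutions with disjoint ranges. Being ground, they belong to $\mathcal X(\mathcal G)$, so they have an LGG $D$ in this set. It has no constants, since $A$ and $B$ share none.

Both $C_1$ and $C_2$ $\theta$-subsume $D$, and they share no variables. So $C\theta\subseteq D$ for some $\theta$. This substitution is injective, because $D\preceq_\theta A$ and no constant of $A$ carries two unary predicates. Hence the disjoint union of $G_1$ and $G_2$ is a subgraph of $\Gamma(D)$ and belongs to $\mathcal G$. As $G_1,G_2$ were arbitrary, this contradicts the assumption on $\mathcal G$. □

The following example shows where these results stop.

*Example 1.* Let $\mathcal B$ be the class of bipartite graphs. Let $\mathcal B_2$ be the class of graphs having a bipartition with all degrees at most 2 on one side. Both classes contain all paths and are closed under subgraphs and disjoint unions. We show that $\mathcal X(\mathcal B)$ and $\mathcal X(\mathcal B_2)$ have LGG operators.

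Let $C$ be the ordinary LGG of two given clauses, and let $\Theta$ be its set of terms. Take a graph $G$, whose vertices we regard as new variables, and a map $\pi:V(G)\to\Theta$. Let $C_G$ consist of all literals $l$ over $V(G)$ and the constants of $C$ such that $l\pi\in C$ and the variables of $l$ form a clique in $G$. Then $C_G\preceq_\theta C$, and $\Gamma(C_G)$ is a subgraph of $G$.

If $F\theta\subseteq C$ and $\psi:\Gamma(F)\to G$ is a graph homomorphism with $\pi(\psi(x))=x\theta$ for all $x$, then $F\psi\subseteq C_G$. So it suffices to find $G$ in the class for which such a $\psi$ exists whenever $\Gamma(F)$ is in the class.

- For $\mathcal B$, take the complete bipartite graph on two copies of $\Theta$, with the natural map $\pi$. Send $x$ to the copy of $x\theta$ on its own side.
- For $\mathcal B_2$, take sides $\Theta$ and $\Theta^3$, and join $(\alpha,\beta,\gamma)$ to $\beta$ and $\gamma$. Let $\pi$ be the identity on the first side and the first projection on the second. Send a vertex $y$ on the unrestricted side of $\Gamma(F)$ to $y\theta$. Send a vertex $x$ on the other side, with neighbours $y,z$, to $(x\theta,y\theta,z\theta)$, using $x\theta$ in place of any missing neighbour.

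Thus closure under topological minors cannot be weakened to closure under subgraphs in Theorem 3 or in part 1 of Theorem 5. The class $\mathcal B$ shows that the conclusion of Theorem 2 is best possible. The class $\mathcal B_2$ has degeneracy 2, so trees cannot be replaced by paths in Corollary 1.

## 7 Conclusions

Our starting point was the question from [10] whether allowing treewidth larger than 1 restores an LGG operator. It does not. More generally, among proper graph classes closed under topological minors and disjoint unions, an operator exists exactly for those of bounded treedepth, provided that some predicate has arity at least two. A hypothesis language of this kind that contains arbitrarily long chains of literals therefore needs a weaker notion, such as the bounded LGG of [11]. We have not classified the classes that are closed only under subgraphs and disjoint unions, and Example 1 shows that the answer for them is different.
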